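# Social System Identification with Almost All Agents Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Social Radar estimates the trust among the members of a social network from their steady-state response to stubborn agents. Its existing guarantees require every agent to be both probed and observed. We show that almost all agents can be neither. Suppose that each of $n_s$ stubborn agents speaks to one person and that $n_o$ other people are polled. For a broad class of sparse random directed networks with generic weights, we prove that identifiability has a sharp threshold where $n_sn_o$ equals the number of links $|E|$. Below the threshold, the weights cannot be recovered even if the graph is known. Above it, the true system is the unique simplest explanation of the data, which determines the number of hidden agents, every link and every relative trust weight. In particular, it suffices to contact about $2\sqrt{|E|}$ people.

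## I. Introduction

Predicting how a population forms its opinions requires knowing who trusts whom, and how much. Trust cannot be observed directly, and neither can the times at which people change their minds. Wai, Scaglione and Leshem [1], [2] addressed both difficulties with the *Social Radar*, which inserts stubborn agents into a DeGroot network [3] and recovers the trust matrix from steady states. They called this task *social system identification* (SSI).

The guarantees in [1], [2] assume that every agent trusts a stubborn agent and that every opinion is observed. Full observation makes SSI a linear regression for each agent. In a large population, however, an experimenter can reach only a few people. Probing $n_s$ people and polling $n_o$ people yields $n_sn_o$ numbers, just as a MIMO radar has one channel for each transmitter–receiver pair [4]. We ask whether these numbers determine a network with nearly $n_sn_o$ links when almost all of its agents are hidden.

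Several lines of work bear on this question. For linear networks with a *known* graph, generic identifiability is characterized by vertex-disjoint paths when all nodes are excited or all are measured [5], and tree coverings give sufficient conditions [6]. With unconstrained weights, each node must be excited or measured [7], because a hidden node can be rescaled. Row-stochasticity removes that obstruction in our setting. Legat and Hendrickx [8] give a Jacobian test for *local* identifiability and observe that the number of input–output pairs must be at least the number of links. Local identifiability does not imply global identifiability [9].

Hidden interiors are also studied in the discrete Calderón problem. Uniqueness is known for special geometries, such as critical circular planar networks [10] and lattices [11], and a linearized test has been explored numerically on random graphs [12]. For random graphs with few participants, [13] recovers the topology approximately from path delays. To our knowledge, no earlier result gives exact identification of an unknown sparse random network from the steady states of a vanishing fraction of its nodes.

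We make two contributions. First, we give a combinatorial condition under which the response matrix determines a generic social system globally, including its graph and its hidden agents. Second, we show that random networks satisfy this condition as soon as the parameter count allows, up to a factor $1+\varepsilon$.

The proof uses the Jacobian of [8] and the path–rank principle of [5], [14]. Reading unknown combinatorial structure from the variety through a generic data point is an idea from rigidity theory [15], and tangent spaces play a related role in tensor identifiability [16]. The new steps are to locate the hidden agents among the rank-one matrices of the tangent space, and to construct a triangular specialization of the Jacobian that uses nearly all measurements.

**Notations:** We write $e_i$ for a standard basis vector. For subspaces $\mathcal U,\mathcal V$, the space $\mathcal U\otimes\mathcal V$ is spanned by the matrices $uv^T$ with $u\in\mathcal U$, $v\in\mathcal V$. A vector in such a product stands for its span. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$.

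## II. System Model

Let $S$ be a set of $n_s$ stubborn agents and $V$ a set of $n$ ordinary agents. A *link* $(i,j)$ from $i\in V$ to another agent $j$ means that $i$ trusts $j$, and we then call $i$ a *follower* of $j$. The links form the edge set $E$ of a directed graph $G$. Let $N(i)$ be the set of agents trusted by $i$, and $M(j)$ the set of followers of $j$. Put $N[i]=N(i)\cup\{i\}$ and $M[j]=M(j)\cup\{j\}$. For a set of agents, these symbols denote unions.

Opinions evolve as $x(t+1)=W(t)x(t)$. The matrices $W(t)$ are i.i.d. and row-stochastic with mean $\overline W$, and stubborn agents keep their opinions. Mean steady states do not reveal self-trust [1], so we work with the *relative trust* $w_{ij}=\overline W_{ij}/(1-\overline W_{ii})$.

Accordingly, a *social system* is a graph in which every ordinary agent has a path to $S$, together with positive link weights satisfying $\sum_{j\in N(i)}w_{ij}=1$ for $i\in V$. It has
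$$\nu=|E|-n$$
free weights. We call the weights *generic* if the free ones are algebraically independent over $\mathbb Q$. This excludes a set of Lebesgue measure zero.

Let $D$ and $B$ collect the weights from $V$ to $V$ and from $V$ to $S$. The mean opinions of the ordinary agents converge to $(I-D)^{-1}Bx_S(0)$. We observe only a set $O\subset V$ of $n_o$ *polled* agents. By varying the stubborn opinions over $n_s$ issues, we obtain the *response matrix*
$$H=\big[(I-D)^{-1}B\big]_{O,S}\in\mathbb R^{n_o\times n_s}.\tag{1}$$

**Definition II.1.** A system is *identifiable* if every system with the same $S$, $O$ and $H$, with $n'\le n$ ordinary agents and $\nu'\le\nu$ free weights, is obtained from it by renaming unpolled ordinary agents.

Both restrictions are needed. Subdividing a link by an agent who merely repeats an opinion preserves $H$ and $\nu$. Letting the polled agents trust $S$ directly reproduces $H$ with fewer agents. Apart from these restrictions, the competing system is arbitrary. Its weights need not be generic, and its stubborn agents may have any followers.

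## III. Stubborn Agents and Hidden Agents

We give the stubborn agents the least possible access to the network.

**Assumption III.1.** Each stubborn agent $s$ has exactly one follower $\iota(s)$. These followers are distinct and are not polled.

**Assumption III.2.** The set $O$ and the agents $\iota(s)$ are fixed in advance. Links between distinct ordinary agents appear independently, with probabilities
$$\frac{d}{c_0n}\le \rho_{ij}\le\frac{c_0d}{n}$$
for a constant $c_0\ge1$. Moreover, $d\ge\log^{12}n$ and $1\le n_s,n_o\le n/d^2$.

This includes directed Erdős–Rényi graphs, as well as block models and other inhomogeneous models whose link probabilities have bounded ratios. Let $\mu=\sum_{i\ne j}\rho_{ij}$, so that $|E|=(1+o(1))\mu$ w.h.p.

### A. Identifying the Social System

Our main result is the following.

**Theorem III.3.** Fix $\varepsilon>0$ and let Assumptions III.1 and III.2 hold.

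1. If $n_sn_o\ge(1+\varepsilon)\mu$, then w.h.p. every system on $G$ with generic weights is identifiable. Moreover, no system with fewer than $\nu$ free weights has the same response matrix, whatever its number of agents.
2. If $n_sn_o\le(1-\varepsilon)\mu$, then w.h.p. every system on $G$ with generic weights shares its response matrix with a continuum of other systems on $G$.

For example, if $\log^{12}n\le d\le n^{1/6}$, we may take $n_s=n_o=\lceil\sqrt{(1+\varepsilon)\mu}\,\rceil$. For polylogarithmic degrees, only $n^{1/2+o(1)}$ people are probed or polled. The population size need not be known, since the true system is found by minimizing first $\nu'$ and then $n'$.

When $n$ is known and an estimate $\widehat H$ is available, the analogue of the $\ell_0$ problem in [1] is
$$\min\ |E'|\quad\text{s.t.}\quad\|H'-\widehat H\|_F\le\eta,\tag{2}$$
over systems with $n$ ordinary agents.

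**Corollary III.4.** Fix a graph in the high-probability event of Theorem III.3(1), with generic weights. There are $\eta_0,c>0$, depending on the system, with the following property. If $\|\widehat H-H\|_F\le\eta\le\eta_0$, then every minimizer of (2) has the true graph up to renaming, and its weights are within $c\eta$ of the true weights.

The proof is in Appendix B.

We derive Theorem III.3 from a deterministic criterion. To state it symmetrically, attach to each $o\in O$ a fictitious *pollster* $o^*$ who trusts only $o$, with weight one. Write $O^*$ for the set of pollsters. We include $o^*$ in $M(o)$ but do not count its link in $E$. The *reversal* of $G$ reverses all links and exchanges the roles of stubborn agents and pollsters.

**Definition III.5.** A *schedule* for $K\subset V$ consists of

- a map $f:V\setminus K\to(V\cup S)\setminus N[K]$ without cycles, with $f(r)\in N(r)$;
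- an acyclic subgraph $G_0$ of $G$ in which every ordinary agent is reachable from $O$;
- an ordering of $O$.

These must satisfy the following requirement. Let $A_o$ be the set of ordinary agents reachable in $G_0$ from $o$ but from no earlier polled agent. Form a list $L_o$ by concatenating $N(K)\setminus K$, the set $\{o\}\setminus N[K]$, and the sets
$$N(r)\setminus\big(N[K]\cup\{f(r)\}\big),\qquad r\in A_o\setminus K.$$
For each $o$, the entries of $L_o$ must be distinct and joined to $S$ by vertex-disjoint paths in $G_0$. Paths of length zero are allowed.

Informally, the poll at $o$ is responsible for the weights of the agents in $A_o$, and the disjoint paths give each of these weights its own stubborn agent.

**Theorem III.6.** Let Assumption III.1 hold. Suppose that both $G$ and its reversal satisfy:

- **(C1)** Every ordinary agent trusts at least 20 ordinary agents.
- **(C2)** $|N[i]\cap N[i']|\le5$ for distinct $i,i'\in V$.
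- **(C3)** Every $j\in V$ has three ordinary followers whose sets $N[\cdot]$ pairwise intersect only in $j$.
- **(C4)** Every $K\subset V$ with $|K|\le3$ has a schedule.

Then every system on $G$ with generic weights is identifiable, and no system with fewer free weights has the same response matrix.

### B. Proof of Theorem III.6

Define vectors $p_j\in\mathbb R^S$ and $q_i\in\mathbb R^O$ by $p_s=e_s$, $q_{o^*}=e_o$ and
$$p_r=\sum_{j\in N(r)}w_{rj}p_j,\qquad q_r=\sum_{k\in M(r)}w_{kr}q_k\qquad(r\in V).\tag{3}$$
These equations make sense for arbitrary real weights, including weights on pollster links, whenever $I-D$ is invertible. Reversal exchanges $p$ and $q$.

In a social system, each $p_j$ is a probability vector, $p_o^T$ is row $o$ of $H$, and $q_i(o)=[(I-D)^{-1}]_{oi}$. Differentiating (1) gives
$$\partial H/\partial w_{ij}=q_ip_j^T.$$
Put
$$\mathcal P_i=\operatorname{span}\{p_j:j\in N(i)\},\qquad \mathcal Q_j=\operatorname{span}\{q_i:i\in M(j)\},$$
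$$\mathcal T=\operatorname{span}\{q_ip_j^T:i\in V\cup O^*,\ j\in N(i)\}.$$

**Lemma III.7.** Let $K$ have a schedule. For generic weights, the following matrices are jointly linearly independent:
$$q_rp_j^T,\qquad r\in(V\cup O^*)\setminus K,\quad j\in N(r)\setminus N[K],\quad j\ne f(r),\tag{4}$$
$$e_op_j^T,\qquad o\in O,\quad j\in N(K)\setminus K.\tag{5}$$
The condition $j\neq f(r)$ is void for pollsters. The corresponding statement holds for a schedule of the reversal.

*Proof:* We first drop the stochastic constraint, keep the pollster weights equal to one, and set the other weights outside $G_0$ to zero. Fix $o$. With weight one on the disjoint paths from $L_o$ and zero on the rest of $G_0$, the vectors $p_j$, $j\in L_o$, are distinct standard basis vectors. Their independence is therefore a nonempty Zariski-open condition. Choose positive weights on $G_0$ for which it holds for all $o$.

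Assign to $o$ the matrices (4) with $r\in A_o\cup\{o^*\}$ and the matrices (5) with left factor $e_o$. Their right factors are indexed by $L_o$. Their left factors are positive in coordinate $o$ and zero in all earlier coordinates. In a nontrivial linear relation, take the first $o$ to which a nonzero coefficient is assigned. Row $o$ of the relation contradicts the independence of $(p_j)_{j\in L_o}$.

Thus (4)–(5) are independent for some real weights, and hence for some small positive weights on all links. The same argument applies to the reversal.

To restore stochasticity, put $h_j=\mathbf 1^Tp_j>0$. Replace $w_{ij}$ by $w_{ij}h_j/h_i$ for $i\in V$, and reset the pollster weights to one. This gives a social system. It rescales each $p_j$, and, up to scalars, multiplies all the $q_i$ by one invertible diagonal matrix. Independence is preserved in both versions. It is expressed by the nonvanishing of a rational function of the free weights with rational coefficients, so it holds for all generic weights. **Q.E.D.**

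From now on the weights are generic. The next two lemmas use only (3), (C1)–(C3), Lemma III.7 and the fact that the weights are nonzero. They therefore also hold for the reversal. For nonzero vectors $u,v$, define
$$I(v)=\{i\in V\cup O^*:v\in\mathcal P_i\},\qquad J(u)=\{j\in V\cup S:u\in\mathcal Q_j\}.$$

**Lemma III.8.**

1. No two of the $p_j$ are parallel. Also $I(p_j)=M[j]$ for $j\in V$, and $I(p_s)=\{\iota(s)\}$ for $s\in S$.
2. If $v\ne0$ is parallel to no $p_j$ with $j\in V$, then $|I(v)|\le5$.
3. For the three followers of $j$ in (C3), the spaces $\mathcal P_i$ are independent modulo $p_j$.

*Proof:* Let $K\subset V$ with $|K|\le3$. By (C1) and (C2), each $N[i]$ with $i\in K$ has at least 11 elements that lie in no other $N[i']$ with $i'\in K$. Choose one of them, $j_i$, for each $i$. By (3), $\mathcal P_i$ is spanned by the $p_j$ with $j\in N[i]\setminus\{j_i\}$. By (5), $\sum_{i\in K}\mathcal P_i$ has dimension at least $|N[K]|-|K|$. Hence
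$$\{p_j:j\in N[K]\setminus\{j_i:i\in K\}\}\tag{6}$$
is a basis of this sum, and each $\mathcal P_i$ with $i\in K$ is a coordinate subspace. This proves 3).

Every agent in $V\cup S$ lies in some $N[i]$ with $i\in V$, and the $j_i$ can be chosen to avoid any two prescribed agents. So any two of the $p_j$ are independent, and for $i\in V$ we have $p_j\in\mathcal P_i$ only if $j\in N[i]$. Since $\mathcal P_{o^*}$ is spanned by $p_o$, this proves 1).

For 2), note that $I(v)\subset V$, and suppose that $|I(v)|\ge6$. Apply (6) to two members $i,i'$ of $I(v)$. It expresses $v$ as a combination, with nonzero coefficients, of the $p_j$ indexed by some $R\subset N[i]\cap N[i']$. Applying (6) to $\{i,i',i''\}$ shows that $R\subset N[i'']$ for every $i''\in I(v)$. Stubborn agents have only one follower, so $R\subset V$. Condition (C2) for the reversal now forces $|R|=1$, a contradiction. **Q.E.D.**

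The next lemma shows that if one factor of a rank-one matrix in $\mathcal T$ comes from the true network, then so does the other.

**Lemma III.9.** Let $uv^T\in\mathcal T$ with $u,v\ne0$. If $I(v)\ne\emptyset$, then
$$v\in\operatorname{span}\{p_j:j\in J(u)\}.$$
Consequently, using also the reversal, $I(v)\neq\emptyset$ if and only if $J(u)\ne\emptyset$.

*Proof:* Since $\mathcal P_{o^*}\subset\mathcal P_o$, there is $i\in V$ with $v\in\mathcal P_i$. Take a schedule for $K=\{i\}$. Let $\mathcal F$ be the span of (4), and let $\mathcal A=\sum_{j\in N[i]}\mathcal Q_j\otimes p_j$.

We claim that $\mathcal T=\mathcal F+\mathcal A$. The only generators of $\mathcal T$ to check are $y_r=q_rp_{f(r)}^T$ for $r\in V\setminus\{i\}$. Expanding $q_rp_r^T$ by each of the two equations in (3) gives
$$w_{rf(r)}y_r\equiv\sum_{k:f(k)=r}w_{kr}y_k\pmod{\mathcal F+\mathcal A}.$$
Since $f$ has no cycles, induction from the agents without preimages gives $y_r\equiv0$ for all $r$. This proves the claim.

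The space $\mathbb R^O\otimes\mathcal P_i$ contains $\mathcal A$ and $uv^T$, and it meets $\mathcal F$ trivially by Lemma III.7. Therefore
$$uv^T=\sum_{j\in N[i]}u_jp_j^T,\qquad u_j\in\mathcal Q_j.$$
Write $v=\sum_{j\in N(i)}t_jw_{ij}p_j$ and put $t_i=0$. Comparing coefficients in the basis $(p_j)_{j\in N(i)}$ gives
$$z_j:=t_ju-u_i\in\mathcal Q_j\qquad(j\in N[i]).$$

By Lemma III.8(3) for the reversal, there are three agents in $N(i)$ whose spaces $\mathcal Q_j$ are independent modulo $q_i$. The corresponding three vectors $z_j$ lie in $\operatorname{span}\{u,u_i\}$ and so are dependent. Hence one of them, say $z_k$, is a multiple of $q_i$.

Since $q_i\in\mathcal Q_j$ for all $j\in N[i]$, we obtain $(t_j-t_k)u=z_j-z_k\in\mathcal Q_j$. Thus $j\in J(u)$ whenever $t_j\ne t_k$. The lemma follows from the identity
$$v=\sum_{j\in N(i)}(t_j-t_k)w_{ij}p_j-(t_i-t_k)p_i.$$
**Q.E.D.**

Now take any competing system with the same $H$, and mark its objects with primes.

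*Step 1: the tangent spaces agree.* Let $\mathcal P_i^0$ consist of the vectors in $\mathcal P_i$ with coordinate sum zero. The derivatives of $H$ with respect to the free weights span
$$\mathcal T^0=\sum_{i\in V}q_i\otimes\mathcal P_i^0.$$
In every social system,
$$\mathcal T=\mathcal T^0+\operatorname{span}\{e_op_o^T:o\in O\}.\tag{7}$$
To see this, work modulo the right side and put $y_i=q_ip_i^T$. Then $q_ip_j^T\equiv y_i$ for $j\in N(i)$. The second equation of (3) gives $y_r\equiv\sum_{k\in V}D_{kr}y_k$. Since $I-D$ is invertible, all $y_r\equiv0$, which proves (7).

Lemma III.7 with $K=\emptyset$ gives $\dim\mathcal T\ge\nu+n_o$. Hence $\dim\mathcal T^0=\nu$.

Partial differentiation with respect to a free weight is a derivation of the field $\mathbb Q(w)$. In characteristic zero, it extends to a derivation $\partial$ of $\mathbb R$ [17, Ch. VIII]. Applying it to $H=H'$ gives
$$\partial H=\sum_{(i,j)\in E'}(\partial w'_{ij})\,q'_ip_j'^T,\qquad\sum_j\partial w'_{ij}=0.$$
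Thus $\mathcal T^0\subset\mathcal T'^0$. This proves $\nu'\ge\nu$, whatever the value of $n'$.

Assume from now on that $\nu'\le\nu$ and $n'\le n$. Then $\mathcal T'^0=\mathcal T^0$, and (7) gives $\mathcal T'=\mathcal T$.

*Step 2: the agents agree.* We have $q'_k\ne0$ exactly when $k$ is reachable from $O$ in $G'$. For such an agent $k\in V'$, the matrices $q'_kp_j'^T$ with $j\in N'[k]$ belong to $\mathcal T$. Start from $p'_o=p_o$ and apply Lemma III.9 along the paths of $G'$. It shows that $I(p'_j)\ne\emptyset$ for all these $j$, and therefore
$$\mathcal P'_k\subset\operatorname{span}\{p_j:j\in J(q'_k)\}.$$
By Lemma III.8 for the reversal, every $k\in V'$ is of one of two types:

- $q'_k$ is a nonzero multiple of $q_i$ for a unique $i\in V$, and $\mathcal P'_k\subset\mathcal P_i$;
- $q'_k\otimes\mathcal P_k'^0$ has dimension at most 4.

Let $V_1$ be the set of agents $i$ that arise from the first type, and write $d_i=|N(i)|$. Then
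$$\sum_{i\in V}(d_i-1)=\dim\mathcal T'^0\le\sum_{i\in V_1}(d_i-1)+4(n'-|V_1|).$$
Since $d_i\ge20$ and $n'\le n$, this forces $V_1=V$ and $n'=n$.

Rename the competing agents so that $q'_i$ is parallel to $q_i$. The same dimension count gives $\dim\mathcal P'_i=d_i$ for all $i$. Since $\nu'\le\nu$, it also gives $|N'(i)|=d_i$. Thus $(p'_j)_{j\in N'(i)}$ is a basis of $\mathcal P_i$, and the $d_i+1$ vectors $p'_j$ with $j\in N'[i]$ are distinct.

*Step 3: the links and weights agree.* Count the pairs $(i,v)$ with $i\in V$ and $v\in\{p'_j:j\in N'[i]\}$. Their number is
$$\sum_{i\in V}(d_i+1)=\sum_{j\in V\cup S}|I(p_j)\cap V|,$$
and each vector $v$ occurs in at most $|I(v)\cap V|$ pairs.

Suppose that $m$ of the vectors $p_j$ with $j\in V$ are missing from the competing system. Each missing vector contributes at least 20 to the right side. The competing system then has at most $m$ vectors outside $\{p_j:j\in V\cup S\}$. Each of these occurs in at most 5 pairs, by Lemma III.8(2) and because parallel probability vectors are equal. Hence $m=0$.

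It follows that $p'_j=p_{\sigma(j)}$ for a permutation $\sigma$ that fixes $S$ pointwise. By Lemma III.8(1), $\sigma(N'[i])=N[i]$. The vectors $(p_j)_{j\in N[i]}$ satisfy only one linear relation up to scale, so the relations
$$p_i-\sum_{j\in N(i)}w_{ij}p_j=0,\qquad p_{\sigma(i)}-\sum_{j\in N'(i)}w'_{ij}p_{\sigma(j)}=0$$
are proportional. In each, exactly one coefficient differs in sign from all the others. Thus $\sigma(i)=i$ for all $i$, and so $N'(i)=N(i)$ and $w'=w$. Finally, the renaming fixes each polled agent, because its vector $p_o$ is a row of $H$. **Q.E.D.**

## IV. Random Networks with Hidden Agents

This section proves Theorem III.3.

For part 2), the graph on $V$ is w.h.p. strongly connected, and $\nu=(1+o(1))\mu>n_sn_o$. The map $w\mapsto H$ has constant rank, less than $\nu$, near any generic point. Its fiber through that point therefore has positive dimension.

For part 1), the hypotheses are invariant under reversal. It suffices to show that $G$ satisfies (C1)–(C4) w.h.p. Note that the hypotheses imply $n_s,n_o=\Omega(d^3)$ and $d=O(n^{1/5})$.

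Condition (C1) follows from the Chernoff bound. Two given agents trust four common agents with probability $O((d^2/n)^4)=O(n^{-12/5})$, which gives (C2). For (C3), condition on the followers of $j$ and choose four disjoint triples of ordinary ones. The triples fail independently, each with probability $O(d^2/n)$, so a union bound over $j$ applies.

It remains to construct schedules. We spread each stubborn opinion along a small tree and grow another small tree from each polled agent. We then divide the rest of the population among the latter trees, so that each is responsible for fewer than $n_s$ weights.

### A. Growing the Trees

Fix $\delta>0$ with $(1+\varepsilon)(1-2\delta)^3\ge1$. Implicit constants may depend on $c_0$ and $\delta$. Put
$$\ell=\log n,\quad\lambda=\ell^2,\quad\rho=\frac dn,\quad a=\Big\lceil\frac{\lambda}{\rho n_s}\Big\rceil,\quad b=\Big\lceil\frac{\lambda}{\rho n_o}\Big\rceil.$$
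The hypotheses give
$$a,b\ge\lambda d,\qquad \rho a,\ \rho b=O(\lambda/d^3),\qquad\rho ab=O(\lambda^2/d^2),\qquad db=O(\lambda n_s/d).\tag{8}$$

We construct disjoint binary trees of depth $O(\ell)$ in $V$:

- for $s\in S$, a tree $X_s$ with $a$ agents and root $\iota(s)$, in which each child trusts its parent;
- for $o\in O$, a tree $Z_o$ with $b$ agents and root $o$, in which each parent trusts its children.

To do so, write the random graph as a union of two independent graphs, the first with link probabilities $\rho_{ij}/2$. Mark all roots as used, and grow the trees breadth first in the first graph. To find the children of an agent, test its possible links with unused agents one at a time, and stop when enough have been found. No pair is tested twice, and only $O(\lambda n/d)=o(n)$ agents are used. The construction therefore fails with probability at most $ne^{-\Omega(d)}$.

Condition on the tests. Every link found is a tree link. The other links within $V$, which we call *free*, remain independent and have probabilities $\Theta(\rho)$.

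Put $X=\bigcup_sX_s$. Split $O$ into $O_1,O_2,O_3$ with $|O_1|=|O_2|=\lceil\delta n_o\rceil$, and put $Z^g=\bigcup_{o\in O_g}Z_o$.

### B. Removing Collisions

Members of one tree $X_s$ will carry the same signal, so we give them a common *key*. Set $\kappa(j)=s$ for $j\in X_s\cup\{s\}$, and $\kappa(j)=j$ for $j\in V\setminus X$.

For $x\in X_s$, let $\Pi(x)$ consist of $x$ and its ancestors in $X_s$. For $x\in V\setminus X$, let $\Pi(x)=\{x\}$. The *footprint* of $x$ is the set of keys $\Phi(x)=\kappa(N[\Pi(x)])$. We use two reduced versions:
$$\Psi(x)=\begin{cases}\Phi(x),&x\in X,\\ \{x\},&x\notin X,\end{cases}\qquad\Phi_g(x)=\begin{cases}\Phi(x),&x\notin Z^g,\\ \{x\},&x\in Z^g.\end{cases}$$
Thus $\kappa(x)\in\Psi(x)\subset\Phi_g(x)\subset\Phi(x)$. Neither $\Psi$ nor $\Phi_g$ depends on the links from $Z^g$.

An agent $x\in X_s$ is *good* if

- **(G1)** the free links from $\Pi(x)$ end at distinct keys, all different from $s$; and
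- **(G2)** no agent with a free link to $\Pi(x)$ trusts a second member of $X_s\cup\{s\}$.

Let $o\in O_g$ and $\Theta\in\{\Psi,\Phi_g\}$. A free link $(z,y)$ with $z\in Z_o$ is *$\Theta$-clean* if $\Theta(y)$ is disjoint from $Z_o$, and also from $\Theta(y')$ for every other free link $(z',y')$ with $z'\in Z_o$. An agent $z\in Z_o$ is *good* if all free links from $z$ and from its ancestors are $\Psi$-clean. In both kinds of tree, ancestors of good agents are good.

We next record the trees available to each agent.

- For $r\in V$, let $\Lambda(r)$ be the set of $s$ such that $r$ has a free link to $X_s$. Let $\Lambda^\circ(r)$ be the subset for which such a link ends at a good agent.
- For $x\in V\setminus Z^g$, let $\Lambda_g(x)$ be the set of $o\in O_g$ such that some $z\in Z_o$ trusts $x$. Let $\Lambda_g^\circ(x)$ be the subset for which $z$ is good and $(z,x)$ is $\Phi_g$-clean.

Finally, two sets describe stubborn agents that may already be in use. Put $S_K=S\cap\kappa(N[K])$. For $o\in O$ and $j\in V$, put
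$$R(o,j)=\Big(Z_o\cup\bigcup_{y\in N(Z_o\setminus\{j\})}\Pi(y)\Big)\setminus\{j\},\qquad Y(o,j)=S\cap\kappa\big(N(R(o,j))\big).$$

**Lemma IV.1.** There is a constant $\gamma>0$ such that the following hold w.h.p.

1. Every agent trusts $O(d)$ agents, of which $O(\lambda)$ lie in $X\cup S$.
2. Consider the family $(\Lambda(r))_r$ with ground set $T=S$, or a family $(\Lambda_g(x))_x$ with $T=O_g$. Delete at most $\gamma\lambda$ elements from each set, in any way. Then every subfamily of at most $(1-\delta)|T|$ sets has distinct representatives.
3. All the sets $\Lambda(r)\setminus\Lambda^\circ(r)$ and $\Lambda_g(x)\setminus\Lambda_g^\circ(x)$ have size at most $\gamma\lambda/2$.
4. $|\Lambda(j)\cap(S_K\cup Y(o,j))|\le\gamma\lambda/2$ for all $o\in O$, all $|K|\le3$ and all $j\in V\setminus K$.

The proof is in Appendix A.

### C. Constructing the Schedules

Assume the conclusions of Lemma IV.1 and that $|E|=(1+o(1))\mu$. Fix $K\subset V$ with $|K|\le3$. The rest of the argument is deterministic.

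*The map $f$.* Call the good members of the trees $X_s$ with $s\notin S_K$ *feeders*. No feeder lies in $N[K]$. For a feeder $x\in X_s$, let $f(x)$ be its parent, or $s$ if $x$ is the root. Every other $r\in V\setminus K$ trusts a feeder, because $\Lambda^\circ(r)\setminus S_K\ne\emptyset$ by parts 2)–4) of the lemma. Let $f(r)$ be one such feeder. This map has no cycles and avoids $N[K]$.

*Dividing the population.* Call an ordinary agent a *guest* if it is neither a feeder nor a good member of some $Z_o$. We assign each guest $x\in Z^3$ to an element of $\Lambda_2^\circ(x)$, and each other guest $x$ to an element of $\Lambda_3^\circ(x)$.

For $g=2,3$, sort the guests destined for $O_g$ by decreasing $|N(x)|$, and cut them into batches of size $\lfloor(1-\delta)|O_g|\rfloor$. Assign each batch by distinct representatives, using parts 2) and 3). Each degree in a batch is at most the average degree of the preceding batch. Hence the degrees of the guests assigned to one polled agent sum to at most
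$$O(d)+\frac{\text{total degree of the guests destined for }O_g}{\lfloor(1-\delta)|O_g|\rfloor}.\tag{9}$$
For $g=2$, this is $O(db)=o(n_s)$. For $g=3$, it is at most
$$O(d)+\frac{(1+o(1))\mu}{(1-\delta)(1-2\delta)n_o}\le(1-2\delta+o(1))\,n_s.$$

*The graph $G_0$ and the ordering.* Let $G_0$ consist of

- the tree links between good members of each $Z_o$;
- the $\Phi_g$-clean link from a good member of $Z_o$ to each guest assigned to $o\in O_g$;
- all links from non-feeders to feeders;
- the links $(x,f(x))$ from feeders $x$.

This graph is acyclic. Order the good polled agents of $O_1$ first, the other good polled agents next, and the remaining polled agents last.

Every feeder $x$ is trusted by a good member of $Z^1$, since $\Lambda_1^\circ(x)\ne\emptyset$. So all ordinary agents are reachable from $O$, and the sets $A_o$ are as follows.

- For good $o\in O_1$, the set $A_o$ consists of the good members of $Z_o$ and some of the agents in the sets $\Pi(x)$, where $x$ is a feeder that these members trust.
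- For good $o\notin O_1$, it consists of the good members of $Z_o$ and the guests assigned to $o$.
- For the remaining $o$, it is empty.

In the first case, the total degree of $A_o$ is $O(db\lambda\ell)=o(n_s)$ by (8). In the second, it is $O(db)$ plus the quantity (9). Therefore, for large $n$,
$$|L_o|\le(1-\delta)n_s\qquad\text{for all }o.\tag{10}$$

*The entries of $L_o$ are distinct.* Call a link from $A_o$ *counted* unless it is $(x,f(x))$ for a feeder $x$. We claim:

$(*)$ The counted links end at distinct agents, all different from $o$. Those that end at feeders or stubborn agents end at distinct keys.

The tree links from good members of $Z_o$ end at distinct members of $Z_o\setminus\{o\}$. The free links from these members are $\Psi$-clean, so they end at distinct keys outside $Z_o$.

If $o\in O_1$, each other counted link is a free link from some $\Pi(x)$, where $x$ is a feeder reached by a $\Psi$-clean link. Its key lies in $\Psi(x)$. Cleanness separates it from $Z_o$ and from the keys arising through any other free link from $Z_o$. Condition (G1) separates it from $\kappa(x)$ and from the other free links from $\Pi(x)$.

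If $o\in O_g$ with $g\ge2$, each other counted link starts at a guest $x$, and its key lies in $\Phi_g(x)$. Cleanness gives the same separation as before. The links from $x$ end at distinct agents other than $x$, and $x$ is not a feeder. At most one link from $x$ to $X\cup S$ is not free. Thus (G2) prevents $x$ from trusting two feeders or stubborn agents with the same key.

This proves $(*)$, and it follows that $L_o$ has no repetitions.

*The disjoint paths.* We treat the entries $j$ of $L_o$ in three groups.

First, if $j$ is a feeder or a stubborn agent, follow $f$ from $j$ to $\kappa(j)$. Second, if $j\in A_o$ is not a feeder, also follow $f$ from $j$. In this case the first link $(j,f(j))$ is counted, but its endpoint is omitted from $L_o$.

Each of these paths is associated with a different counted link ending at a feeder or a stubborn agent, except for the stubborn entries in $N(K)$. Those entries belong to $S_K$, and their trees contain no feeders. By $(*)$, all the paths chosen so far end at distinct stubborn agents. Let $S_0$ consist of these endpoints together with $S_K$.

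Each remaining entry $j$ is an ordinary non-feeder outside $A_o\cup K$. For such a $j$ we have $A_o\subset R(o,j)$, and hence $S_0\subset S_K\cup Y(o,j)$. By parts 3) and 4) of Lemma IV.1, the set $\Lambda^\circ(j)\setminus S_0$ omits at most $\gamma\lambda$ elements of $\Lambda(j)$. By part 2) and (10), these sets have distinct representatives $s(j)$. Join $j$ to a feeder in $X_{s(j)}$ that it trusts, and then follow $f$.

Apart from its initial entry, each path uses only feeders of one tree $X_s$ and the agent $s$. Different paths use different $s$, so they are vertex-disjoint. This establishes (C4), and Theorem III.3 follows from Theorem III.6. **Q.E.D.**

## V. Conclusions

A Social Radar does not need access to most of the population. In the random networks considered here, about $2\sqrt{|E|}$ contacts determine the whole social system. Counting parameters gives the correct threshold, including its leading constant, and not knowing the graph costs nothing to first order.

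These results concern identifiability. We have given no polynomial-time method for (2) and no bound on how the constants in Corollary III.4 depend on $n$. Both questions remain open, as do the extensions to bounded degrees and to networks in which every link is reciprocated.

## Appendix

### A. Proof of Lemma IV.1

We use the following form of the Chernoff bound. A sum of independent variables in $[0,1]$ with mean $o(\lambda)$ exceeds any fixed positive multiple of $\lambda$ with probability $e^{-\Omega(\lambda)}$. Since $\lambda=\log^2n$, this permits union bounds over polynomially many events.

*Part 1) and footprint bounds.* By the Chernoff bound, w.h.p. every agent has $O(d)$ followers and trusts $O(d)$ agents, of which $O(\lambda)$ lie in $X\cup S$. Consequently,
$$|\Phi(x)|=O(d\ell),\qquad|\Phi(x)\cap S|=O(\lambda\ell).\tag{11}$$

Fix a key $k$. It lies in $\Phi(x)$ for $x\in X$ only if $\kappa(x)=k$, or some $y\in\Pi(x)$ has a free link to an agent with key $k$. The latter events are independent over $y\in X$, and each has probability $O(\rho a)$. Weight each by the size of the subtree rooted at $y$. These weights are at most $a$ and sum to $O(\ell an_s)$, so the weighted sum has mean $O(\lambda\ell a)$. By the Chernoff bound, w.h.p.
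$$\text{each key lies in }\Psi(x)\text{ for }O(\lambda\ell a)\text{ agents }x.\tag{12}$$

Among agents outside $X$, a key in $S$ lies in $O(da)$ footprints, and any other key lies in $O(d)$ footprints. Together with (11) and (12), this shows that
$$\text{each footprint meets the footprints of }O(\lambda\ell^2da)\text{ agents.}\tag{13}$$

*Part 2).* Within each family, all membership events are independent and have probability at least $c\lambda/|T|$, for a constant $c>0$. Put $\gamma=c\delta/2$.

If the assertion fails, Hall's theorem gives $m\le(1-\delta)|T|$ sets and a set $T'\subset T$ of size $m-1$ such that each of the original $m$ sets has at most $\gamma\lambda$ elements outside $T'$. The expected number outside $T'$ is at least $c\delta\lambda$. The failure probability is therefore at most
$$\sum_{m\ge1}n^{2m}e^{-c\delta\lambda m/8}=o(1).$$

*Part 3), the sets $\Lambda(r)$.* Union bounds over single links and pairs of links show that a given $x\in X$ violates (G1) or (G2) with probability
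$$O\big(\ell^2\rho^2(n+n_sa^2)+\ell\rho a+\ell n\rho^2a\big)=o(1).$$
By Markov's inequality, w.h.p. only $o(|X|)$ members of $X$ fail to be good.

Fix $r$. Let $X^r$ be the set of members of $X$ that fail to be good after the free links from $r$ are deleted. This set is independent of those links, and it is contained in the original set of failures. If $s\in\Lambda(r)\setminus\Lambda^\circ(r)$, then one of the following holds:

- $s=\kappa(r)$;
- $r$ has two free links to $X_s$;
- $r$ has a free link to $X_s\cap X^r$.

Given $X^r$ with $|X^r|=o(|X|)$, these events are independent over $s$. Their expected number is $O(1+n_s\rho^2a^2+\rho|X^r|)=o(\lambda)$, so the Chernoff bound applies.

*Part 3), the sets $\Lambda_g(x)$.* Condition on all links from $V\setminus Z^g$. This fixes $\Psi$ and $\Phi_g$, which w.h.p. satisfy the bounds (11)–(13). For fixed $x\notin Z^g$, the events $o\in\Lambda_g(x)\setminus\Lambda_g^\circ(x)$ are now independent over $o\in O_g$. It suffices to show that their expected number is $o(\lambda)$.

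Only $O(d\ell)$ trees $Z_o$ meet $\Phi_g(x)$, and they contribute $O(d\ell\rho b)=o(1)$. For any other tree, fix $z\in Z_o$ and condition on the presence of $(z,x)$. By (13) and (8), this link fails to be $\Phi_g$-clean with probability
$$O(\rho b\cdot\lambda\ell^2da)=O(\lambda^3\ell^2/d)=o(1).$$

If the link is $\Phi_g$-clean, it takes part in no violation of $\Psi$-cleanness. Then $z$ can fail to be good only because of other free links. By (12), there are $O(b\lambda\ell a)$ agents $y$ for which $\Psi(y)$ meets $Z_o$. By (11), $\sum_y|\Psi(y)|=O(n\lambda\ell)$, so there are $O(n\lambda^2\ell^2a)$ ordered pairs $(y,y')$ for which $\Psi(y)$ meets $\Psi(y')$. Since $z$ has $O(\ell)$ ancestors, the probability of a violation is
$$O\big(\ell\rho\cdot b\lambda\ell a+\ell b\rho^2\cdot n\lambda^2\ell^2a\big)=O(\lambda^4\ell^3/d)=O(\ell^{11}/d)=o(1).$$
The expected number of links from $Z^g$ to $x$ is $O(\lambda)$, so the required mean is $o(\lambda)$.

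*Part 4).* For $j\notin K$, the set $S_K\cup Y(o,j)$ does not depend on the links from $j$. On the event of part 1), its size is $O(db\lambda\ell)=o(n_s)$. Conditional on any such set, the size of its intersection with $\Lambda(j)$ is a sum of independent indicators with mean $o(\lambda)$. The Chernoff bound and a union bound over $o$, $K$ and $j$ complete the proof. **Q.E.D.**

### B. Proof of Corollary III.4

The true system is feasible for (2). Hence every minimizer has $\nu'\le\nu$ and $\|H'-H\|_F\le2\eta$. There are finitely many candidate graphs. Fix one, $G'$, and let $\Omega'$ be its set of admissible weights. Consider a sequence $w^{(k)}\in\Omega'$ with $H'(w^{(k)})\to H$. Passing to a subsequence, assume that $w^{(k)}\to w^*$.

Let $\Gamma=\{(w',H'(w')):w'\in\Omega'\}$. If $w^*\notin\Omega'$, then $(w^*,H)\in\overline\Gamma\setminus\Gamma$. Every nonempty semialgebraic set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ [18, Sec. 2.8]. So $H$ would lie in a semialgebraic set defined over $\mathbb Q$ of dimension less than $\nu$. This is impossible, because the weights are generic and the Jacobian has rank $\nu$, so $\nu$ entries of $H$ are algebraically independent.

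Thus $w^*\in\Omega'$, and identifiability shows that $(G',w^*)$ is a renaming of the true system. It follows that, as $\eta\to0$, all minimizers eventually have the true graph and their weights converge to $w$, up to renaming. The map $w\mapsto H$ has injective differential at $w$, so it has a Lipschitz local inverse on its image. This gives the bound $c\eta$. **Q.E.D.**
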